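# Pseudo-Labelling Random Subsets of a Fixed Pool Is Optimal in Both Labelled and Unlabelled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study iterative self-training on the binary Gaussian mixture in dimension $d$ with noise level $\sigma$, when each round pseudo-labels a random subset of one fixed pool of $N$ unlabelled points. At a fixed noise level, earlier guarantees for hard pseudo-labels either draw new data in every round or need an initial classifier that costs order $d\sigma^2$ labels. We remove both requirements. If $N\ge Cd\sigma^4$, then self-training with subsets of size $\sqrt{Nd}$ finds the direction of the mean in $O(\sigma^2\log d)$ rounds, even from a random start. The pool size is optimal up to a constant, with no logarithmic factor. With $n$ labels, the classifier is also correctly oriented with probability arbitrarily close to $\Phi(\sqrt n/\sigma)$, which no estimator can exceed. Final rounds on the whole pool then give the minimax rate. The results are uniform for $1\lesssim\sigma\le d^{1/10}$, and cover confidence thresholds and logistic-loss updates. The main tool is an information-theoretic generalization bound for reused data, in which an effective number of labels replaces the dimension.

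## 1. Introduction

Semi-supervised learning (SSL) is most useful when labels are far scarcer than features and unlabelled examples are plentiful. Pseudo-labelling is its simplest method: a model labels some unlabelled examples, is refitted to them, and the cycle repeats. The basic question is how many labelled and unlabelled examples this method needs, compared with the best possible method.

He, Yan and Tan (2022) analysed the cycle on the binary Gaussian mixture model (bGMM). Their theory gives each round a new batch and lets the batch size tend to infinity in fixed dimension. Their benchmark experiments follow another protocol: each round samples a subset of one fixed pool, so that every point is used many times. In their comparison, this protocol generalized better than relabelling the whole pool. They leave open the population risk and the treatment of logistic regression.

We analyse the protocol of those experiments in high dimension and show that it is statistically optimal. The difficulty lies in the early rounds. A few labels give a model whose correlation with the truth is of order $d^{-1/2}$. Uniform convergence controls the effect of reusing the pool only up to $\sqrt{d/N}$, which is a constant when $N\asymp d$. We show that, along the actual trajectory and in the direction of the signal, the effect is a small fraction of the progress made by the algorithm.

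### 1.1 Related Works

We group earlier work under three headings.

**Semi-supervised learning:** Castelli and Cover (1995) observed that once the mixture is known, labels serve only to name its components. Lelarge and Miolane (2019) computed the Bayes risk of the high-dimensional bGMM, and Ţifrea et al. (2023) found minimax rates, which are attained by combining spectral and supervised estimators. Our question is whether pseudo-labelling itself attains these limits.

Oymak and Gulcu (2021) analyse self-training with fresh batches. Frei et al. (2022) treat logistic and exponential losses on a broader class of mixtures, using fresh batches and an initial model trained on order $d$ labels. Javanmard et al. (2025) allow reuse for a fixed number of rounds, with Onsager corrections and a noisy label on every point.

**Gaussian mixture models:** Hard self-training is a symmetric form of Lloyd's algorithm. Chaudhuri, Dasgupta and Vattani (2009) analysed a variant with sample splitting, at the cost of logarithmic factors. Lu and Zhou (2016) allow reuse. They require a large signal-to-noise ratio and, when that ratio is fixed, an initial error bounded away from $1/2$. Their random initialization needs separation of order $d^{1/4}$. Lederman et al. (2026) show that the full-batch algorithm can stop at its initial partition when $d\gg N$.

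The closest positive result is that of Wu and Zhou (2019) for randomly initialized EM, which uses soft labels. It requires $N\gtrsim d\sigma^4\log^3N$ and loses a factor $\sqrt{\log N}$ in the error.

**Generalization error bounds:** Russo and Zou (2016) and Xu and Raginsky (2017) bound the bias caused by data reuse through mutual information. Hellström and Durisi (2020) use the information density. We apply that idea to a Gaussian representation of the trajectory.

The representation comes from the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). Li, Fan and Wei (2023) used a non-asymptotic version for randomly initialized message passing. Likelihood ratios for adaptive matrix–vector products appear in the lower bounds of Simchowitz, El Alaoui and Recht (2018). Here they are used to prove that an algorithm succeeds.

### 1.2 Contributions

1. In Section 3, we bound the generalization error of a pseudo-labelling update under any data-independent pattern of reuse (Theorem 2).
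2. In Section 4, we prove that random subsets of a pool of size $Cd\sigma^4$ suffice, starting from any number of labels (Theorem 3). To our knowledge, this is the first guarantee for hard pseudo-labelling from a nearly uninformative start with a pool of linear size and a fixed noise level.
3. In Section 5, we obtain the error $\sigma^2\sqrt{d/N}$. We also verify that the pool size and this error are optimal up to constants, and that the success probability is optimal up to $\varepsilon$.

## 2. Problem Setup

Fix a unit vector $\mu\in\mathbb R^d$ and put $s=1/\sigma$. After dividing the features by $\sigma$, an example from the bGMM is $x^\circ=sY^\circ\mu+z^\circ$, where $Y^\circ$ is uniform on $\{\pm1\}$ and $z^\circ\sim\mathcal N(0,I_d)$ is independent of it. For a unit vector $\theta$, the classifier $\operatorname{sgn}\langle\theta,x^\circ\rangle$ has risk $\Phi(-s\langle\theta,\mu\rangle)$.

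We observe $n$ labelled examples and an independent pool of $N$ unlabelled ones. The pool forms the rows of
$$X=sY\mu^\top+Z\in\mathbb R^{N\times d},$$
where $Y\in\{\pm1\}^N$ is hidden. The initial model is the normalized labelled mean:
$$\theta_0=\frac{f_0}{\|f_0\|},\qquad f_0=\frac1{\sqrt n}\sum_{j\le n}Y_j^\circ x_j^\circ=s\sqrt n\,\mu+\zeta_0,\qquad \zeta_0\sim\mathcal N(0,I_d).$$
For $n=0$ we take $f_0=\zeta_0$, which is a random start.

Round $t+1$ uses a mask $\xi_{t+1}\in\{0,1\}^N$ and a deterministic number $m_{t+1}>0$. The sequence of masks is independent of the data. The round computes
$$\hat y_t=\psi(X\theta_t),\qquad y_{t+1}=\xi_{t+1}\odot\hat y_t,\qquad \theta_{t+1}\propto\eta\theta_t+\frac{X^\top y_{t+1}}{m_{t+1}}.\tag{1}$$
Here $\psi$ acts entrywise and $\theta_{t+1}$ is scaled to unit length. If the vector to be scaled is zero, we keep $\theta_t$. Write $\rho_t=\langle\theta_t,\mu\rangle$.

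Let $A(x)=\mathbb E\psi(x+g)$ with $g\sim\mathcal N(0,1)$. We fix $\sigma_0>0$ and assume throughout that $\sigma\ge\sigma_0$ and that:

- $\psi$ is odd, has bounded variation, takes values in $[0,1]$ on $(0,\infty)$, and is not almost everywhere zero;
- $\eta\ge0$, and $\eta+A'>0$ on $[0,1/\sigma_0]$.

The second condition holds if $\psi$ is nondecreasing or if $\eta\ge1$. The main examples are:

- the update of He, Yan and Tan: $\psi=\operatorname{sgn}$ and $\eta=0$;
- confidence thresholding: $\psi(x)=\operatorname{sgn}(x)\mathbf 1\{|x|\ge b\}$ and $\eta=0$;
- a normalized gradient step on the logistic loss of the hard pseudo-labels: $\psi(x)=\operatorname{sgn}(x)/(1+e^{|x|})$, with step size $1/\eta\le1$.

The empirical and population updates at a unit vector $\theta$ with $\rho=\langle\theta,\mu\rangle$ are
$$F(\theta)=\frac1NX^\top\psi(X\theta),\qquad \bar F(\theta)=\mathbb EF(\theta)=sA(s\rho)\,\mu+A'(s\rho)\,\theta.\tag{2}$$
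The last formula follows from the oddness of $\psi$ and from $\mathbb E[g\psi(x+g)]=A'(x)$. The function $A$ is smooth and odd, its derivatives are bounded, and $cx\le A(x)\le Cx$ on $[0,1/\sigma_0]$.

Constants $c,C>0$ depend only on $(\psi,\eta,\sigma_0)$ and may change from line to line. We write $P_U$ and $P_U^\perp$ for the orthogonal projections onto a subspace $U$ and onto its complement.

## 3. General Results

The cost of reusing the pool depends on how much the past pseudo-labels have revealed about the true labels.

**Definition 1.** Let $u_1,u_2,\dots$ be the orthonormal vectors obtained from $y_1,y_2,\dots$ by the Gram–Schmidt process. If $y_t$ already lies in the span of $u_1,\dots,u_{t-1}$, choose a unit vector $u_t$ orthogonal to that span by a fixed measurable rule. Put $U_t=\operatorname{span}(u_1,\dots,u_t)$. The *effective number of labels* after $t$ rounds is
$$n_t=n+\|P_{U_t}Y\|^2 .$$

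For instance, if $y_1$ equals $Y$ on $k$ points and is zero elsewhere, then $n_1=n+k$.

**Theorem 2 (Generalization under data reuse).** *Let $N\ge d\ge C$, $\ 0\le t\le d^{1/4}$ and $1\le L\le d^{1/4}$. For any masks, with probability at least $1-Ce^{-L}$,*
$$\Big|\frac1N\langle P_{U_t}^\perp Y,\hat y_t\rangle-A(s\rho_t)\Big|\le C\sqrt{\frac{n_t+t+L}{N}},\tag{3}$$
$$\big|\langle\mu,F(\theta_t)-\bar F(\theta_t)\rangle\big|\le C\sqrt{\frac{s^2(n_t+t)+L}{N}}+Cs^2d^{-5/8}.\tag{4}$$

Appendix B contains the proof. The quantity $A(s\rho_t)$ is the expected product of the true label and the pseudo-label of a new example. Thus (3) compares pseudo-label quality on the pool with that on new data. Inequality (4) does the same for the useful part of the update. Its last term is negligible compared with $s^2d^{-1/2}$, the progress made in one round from a random start.

## 4. Main Results on the bGMM

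### 4.1 Iterative SSL with Random Subsets

Fix an expected subset size $m\le N$ and a number of rounds $\tau$.

- **Step 1: Initialize.** Compute $\theta_0$ from the labelled data.
- **Step 2: Sample and pseudo-label.** Include each point of the pool with probability $m/N$, independently across points and rounds. Pseudo-label the included points.
- **Step 3: Refit.** Apply (1) with $m_{t+1}=m$. Return to Step 2 until $\tau$ rounds are complete.

### 4.2 Main Theorem

**Theorem 3 (Self-training on a pool of optimal size).** *For every $\varepsilon\in(0,1/2)$ there are $K$ and $d_0$, depending only on $(\varepsilon,\psi,\eta,\sigma_0)$, with the following property. Let $d\ge d_0$, $\ \sigma_0\le\sigma\le d^{1/10}$ and $n\ge0$. Suppose that*
$$Kd\sigma^2\le m\le\frac{N}{K\sigma^2},\qquad K\sigma^2\log d\le\tau\le d^{1/4}.\tag{5}$$
*Then, with probability at least $1-\varepsilon$,*
$$\operatorname{sgn}(\rho_0)\,\rho_\tau\ge1-\varepsilon .$$
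*In particular, $\rho_\tau\ge1-\varepsilon$ with probability at least $\Phi(\sqrt n/\sigma)-\varepsilon$.*

The proof is in Appendix C. We make four comments.

First, the range of $m$ in (5) is nonempty exactly when $N\ge K^2d\sigma^4$, and it then contains
$$m=\sqrt{Nd}.$$
With this choice, $\tau=\lfloor d^{1/4}\rfloor$, $\psi=\operatorname{sgn}$ and $\eta=0$, the algorithm does not need to know $\sigma$.

Second, $O(\sigma^2\log(1/\varepsilon))$ labels suffice in every dimension. The supervised model $\theta_0$ then has risk $\frac12-O(d^{-1/2})$, so the first pseudo-labels are barely better than coin flips. The theorem shows that this tiny advantage survives all later reuse of the data and is amplified to nearly the Bayes risk.

Third, the reuse is substantial. At the smallest permitted $N$, each point is selected at least $\log d$ times on average. Giving every round its own batch of size $m$ would take a pool larger by this factor.

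Fourth, the two bounds on $m$ have different roles. A population step multiplies a small correlation by $1+\Theta(\sigma^{-2})$. Sampling noise reduces it by a fraction of order $d/m$, which explains the lower bound. The proof shows that $n_t\lesssim m\rho_t^2$. By (4), reuse therefore changes the correlation by a fraction of order at most $\sigma^{-1}\sqrt{m/N}$, and the upper bound makes this smaller than the gain.

## 5. Improving the Accuracy with Rounds on the Whole Pool

Once the correlation is of constant order, it is safe to use all the data in every round.

**Corollary 4.** *In the setting of Theorem 3, continue after round $\tau$ with the whole pool, that is, with $\xi_t=(1,\dots,1)$ and $m_t=N$. With probability at least $\Phi(\sqrt n/\sigma)-\varepsilon$, for all $t\ge\tau+C\sigma^2\log N$,*
$$\|\theta_t-\mu\|\le C\sigma^2\sqrt{d/N},$$
*and the risk of $\theta_t$ exceeds the Bayes risk by at most $C\sigma^3d/N$.*

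The matching lower bounds are essentially known (Castelli and Cover, 1995; Wu and Zhou, 2019; Ţifrea et al., 2023). We state them in the form needed here.

**Proposition 5.** *Let $d\ge C$, and let $\hat\theta$ be any estimator based on the labelled data and the pool.*

*(a) For some unit $\mu$, $\ \mathbb P(\langle\hat\theta,\mu\rangle>0)\le\Phi(\sqrt n/\sigma)$.*

*(b) For some unit $\mu$, with probability at least $1/2$,*
$$\|\hat\theta-\mu\|\ge c\min\Big\{1,\sqrt{\frac{d}{n\sigma^{-2}+N\sigma^{-4}}}\Big\}.$$

Both statements are proved in Appendix D, together with the corollary. By (a), the success probability of self-training is within $\varepsilon$ of what an infinite pool would allow. By (b), accurate estimation needs $N\gtrsim d\sigma^4$ unless $n\gtrsim d\sigma^2$, in which case the labels suffice on their own. Part (b) also shows that Corollary 4 gives the minimax rate whenever $\sigma^2\lesssim n\le N/\sigma^2$. For larger $n$, the supervised model $\theta_0$ already attains that rate.

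## 6. Concluding Remarks and Future Work

On the bGMM, pseudo-labelling random subsets of a fixed pool needs no more labelled or unlabelled data, up to constants, than any other method. It requires no spectral initialization, sample splitting or correction for reuse. This includes the regime of heavy class overlap, where He, Yan and Tan found that their generalization error increases. The two findings are compatible, because their quantity compares the test loss with a loss computed on pseudo-labels, while ours is the classification risk.

Three questions remain open. We have not found the best constant in $N\ge Cd\sigma^4$. We have not determined how far the upper bound on $m$ in (5) can be relaxed, or removed the restrictions $\sigma\le d^{1/10}$ and $\tau\le d^{1/4}$. Finally, our proof uses two classes and isotropic Gaussian noise.

# Appendices

The procedure commutes with rotations of $\mathbb R^d$, so the laws of the quantities in Theorems 2 and 3 do not depend on $\mu$. In Appendices A–C we take $\mu$ uniform on the sphere. Standard facts about Gaussian matrices, nets and sub-Gaussian variables can be found in Vershynin (2018).

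## A. Auxiliary Lemmas

**Lemma 6 (Uniform convergence).** *Condition on $\mu$, and let $x_1,\dots,x_k$ be independent unlabelled examples with $k\ge d$. Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, and let $R>0$. With probability at least $1-e^{-d}$,*
$$\sup_{\|\theta\|=1,\ \|v\|\le R}\Big|\frac1k\sum_{i}\psi(\langle\theta,x_i\rangle)\phi(\langle v,x_i\rangle)-\mathbb E\,\psi(\langle\theta,x^\circ\rangle)\phi(\langle v,x^\circ\rangle)\Big|\le CR\sqrt{d/k}.$$

*Proof.* For a function $w$, define the seminorm
$$\|w\|_*=\sup_S\Big|\frac1k\sum_i(w\mathbf 1_S)(x_i)-\mathbb E(w\mathbf 1_S)(x^\circ)\Big|,$$
where $S$ ranges over open and closed half-spaces and $\mathbb R^d$. The function $\psi$ is a difference of bounded monotone functions, each of which is a constant plus an integral of indicators of half-lines. It therefore suffices to bound $\sup_v\|\phi(\langle v,\cdot\rangle)\|_*$.

Suppose $w(x^\circ)$ has sub-Gaussian norm at most $b$. Half-spaces have VC dimension $d+1$. The maximal inequality for VC classes with envelope $|w|$ gives
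$$\mathbb E\|w\|_*\le C\sqrt{d\,\mathbb Ew(x^\circ)^2/k}\le Cb\sqrt{d/k}$$
(van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). The $i$th Doob martingale difference of $\|w\|_*$ is bounded in absolute value by $(|w(x_i)|+\mathbb E|w(x^\circ)|)/k$, so it is conditionally sub-Gaussian at scale $Cb/k$. Hence
$$\mathbb P\big(\|w\|_*>Cb\sqrt{(d+L)/k}\big)\le e^{-L}.$$

For $j\ge0$, take an $R2^{-j}$-net of the ball of radius $R$ with at most $(3\cdot2^j)^d$ points, starting with $\{0\}$. The difference $\phi(\langle v,x^\circ\rangle)-\phi(\langle v',x^\circ\rangle)$ has sub-Gaussian norm at most $C\|v-v'\|$. Apply the last display with $L=Cjd$ to all pairs from nets $j$ and $j-1$ at distance at most $3R2^{-j}$. A union bound and summation along chains give the bound $CR\sqrt{d/k}\sum_{j\ge1}2^{-j}\sqrt j$. ∎

Taking $\phi(x)=x$, and using the usual bound on $\|Z\|$, we get with probability at least $1-2e^{-d}$
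$$\sup_{\|\theta\|=1}\|F(\theta)-\bar F(\theta)\|\le C\sqrt{d/N},\qquad\|X\|\le C\sqrt N.\tag{6}$$

We next describe the trajectory by independent Gaussian vectors. Put $v_0=\theta_0$ and $V_k=\operatorname{span}(v_0,\dots,v_k)$. For $k\ge1$, define $r_k>0$ and the unit vector $v_k$ by
$$r_kv_k=P_{V_{k-1}}^\perp X^\top u_k .$$
The proof below shows that the right side is almost surely nonzero. By construction, $X^\top U_k\subset V_k$ and $\theta_k\in V_k$. Set
$$\beta_k=s\langle\mu,v_k\rangle,\qquad\gamma_0=s\sqrt n,\qquad\gamma_k=s\langle Y,u_k\rangle\quad(k\ge1).$$

**Lemma 7 (Gaussian representation).** *Let $t<d\le N$. On an enlarged probability space there are vectors*
$$f_k=\gamma_k\mu+\zeta_k\in\mathbb R^d,\qquad h_k=\beta_kY+g_k\in\mathbb R^N\qquad(0\le k\le t)$$
*with the following properties. Let $\mathcal T_k$ consist of all masks together with $f_0,h_0,\dots,f_k,h_k$.*

*(i) The vectors $\zeta_0,g_0,\zeta_1,g_1,\dots$ are independent and standard Gaussian, and are independent of $\mu$, $Y$ and the masks.*

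*(ii) We have $V_k=\operatorname{span}(f_0,\dots,f_k)$, $\ Xv_0=h_0$, and, for $k\ge1$,*
$$r_kv_k=P_{V_{k-1}}^\perp f_k,\qquad Xv_k=P_{U_k}^\perp h_k+r_ku_k.\tag{7}$$

*(iii) The vectors $v_k$, $Xv_k$, $\theta_k$, $\hat y_k$ and $u_{k+1}$ are functions of $\mathcal T_k$ alone.*

*(iv) Given $(\mu,Y,\mathcal T_t)$, the matrix $P_{U_t}^\perp ZP_{V_t}^\perp$ has the law of $P_{U_t}^\perp Z'P_{V_t}^\perp$, where $Z'$ is an independent copy of $Z$.*

*Proof.* Condition on $\mu,Y,\zeta_0$ and the masks. Reveal $Xv_0,X^\top u_1,Xv_1,X^\top u_2,\dots$ in this order. Each new direction is determined by what has been revealed, and is orthogonal to the earlier directions on its side.

Suppose that, given the past, the unexplored block $P_U^\perp ZP_V^\perp$ is a standard Gaussian matrix between the two orthogonal complements. In suitable orthonormal bases, the next product reveals one column or one row of this block. That column or row is standard Gaussian and independent of the rest, so the supposition persists.

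With auxiliary independent standard Gaussian vectors $\tilde g_k,\tilde\zeta_k$, define
$$g_k=P_{U_k}^\perp Zv_k+P_{U_k}\tilde g_k\quad(k\ge0),\qquad\zeta_k=P_{V_{k-1}}^\perp Z^\top u_k+P_{V_{k-1}}\tilde\zeta_k\quad(k\ge1).$$
Each is standard Gaussian given the past. This proves (i) and (iv).

The definitions give $P_{V_{k-1}}^\perp X^\top u_k=P_{V_{k-1}}^\perp f_k$ and $P_{U_k}^\perp Xv_k=P_{U_k}^\perp h_k$. Also $\langle u_j,Xv_k\rangle=0$ for $j<k$, because $X^\top u_j\in V_j$, while $\langle u_k,Xv_k\rangle=r_k$. This proves (ii). Finally,
$$X^\top u_k=r_kv_k+\sum_{j<k}\langle Xv_j,u_k\rangle v_j,$$
so (iii) follows by induction from (1) and (7). ∎

From now until the end of Appendix B, fix $t$ and $L$ as in Theorem 2. Write $U=U_t$, $V=V_t$, $\beta=(\beta_0,\dots,\beta_t)$ and $G=[g_0,\dots,g_t]$. Put
$$\Gamma^2=\sum_{k\le t}\gamma_k^2=s^2n_t,\qquad B=\|P_V\mu\|,\qquad H=\sum_{k\le t}\beta_kh_k,\qquad z=\sqrt{t+1}+\sqrt{2L}.$$
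Thus $\|\beta\|=sB$ and $z^2\le Cd^{1/4}$.

By Lemma 7(i) and Gaussian concentration, with probability at least $1-Ce^{-L}$,
$$\begin{gathered}\|G\|\le\sqrt N+z,\qquad\|G^\top Y\|\le z\sqrt N,\qquad\sum_k\|P_{U_k}g_k\|^2\le d,\\ \sum_k\langle\zeta_k,\mu\rangle^2\le z^2,\qquad\max_k\|\zeta_k\|\le2\sqrt d,\qquad s_{\min}\big(P_\mu^\perp[\zeta_0,\dots,\zeta_t]\big)\ge\tfrac12\sqrt d.\end{gathered}\tag{8}$$
Here $s_{\min}$ is the least singular value. The third quantity is chi-squared with $t(t+1)/2$ degrees of freedom, since $U_k$ is determined before $g_k$.

On the event (8), if $\sum_kc_kf_k$ is a unit vector, then $\|c\|\le2/\sqrt d$, and its inner product with $\mu$ is at most $\|c\|(\Gamma+z)$. Also $r_k\le\|f_k\|$. Therefore
$$B\le\frac{2(\Gamma+z)}{\sqrt d},\qquad\max_kr_k\le\Gamma+2\sqrt d.\tag{9}$$

**Lemma 8 (Information density bounds).** *Let $x\in\mathbb R^N$ and $w\in\mathbb R^d$ be functions of $\mathcal T_t$. With probability at least $1-Ce^{-L}$,*
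$$\langle x,Y-\tanh H\rangle^2\le C\|x\|^2(\Gamma^2+L),\tag{10}$$
$$d\,\langle\mu,w\rangle^2\le C\|w\|^2\big(\Gamma^2+L+Ns^4B^4z^2\big).\tag{11}$$

*Proof.* We may take $x$ and $w$ to be unit vectors. Let $\mathbb P$ be the law of $(\mu,Y,\mathcal T_t)$. Let $\mathbb P_0$ be the law under which all $f_k$ and $h_k$ are independent standard Gaussian vectors, independent of $\mu$, $Y$ and the masks. By Lemma 7, $d\mathbb P/d\mathbb P_0=\Lambda_f\Lambda_h$, where
$$\Lambda_f=\exp\Big(\sum_k\gamma_k\langle f_k,\mu\rangle-\frac{\Gamma^2}2\Big),\qquad\Lambda_h=\exp\Big(\langle H,Y\rangle-\frac{N\|\beta\|^2}2\Big).$$
The vector $\beta$ depends only on $\mu$ and the $f_k$. Hence $d\mathbb P_1=\Lambda_h\,d\mathbb P_0$ defines a probability measure, and $d\mathbb P/d\mathbb P_1=\Lambda_f$.

Under $\mathbb P$, each $\gamma_k$ is determined before $\zeta_k$, so $\exp(\sum_k\gamma_k\langle\zeta_k,\mu\rangle-\Gamma^2/2)$ has mean one. By Markov's inequality, $\log\Lambda_f\le\Gamma^2+L$ with probability at least $1-e^{-L}$. Moreover, $\mathbb E[e^W/\Lambda_f]=\mathbb E_1e^W$ for any random variable $W$. A second use of Markov's inequality gives
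$$\mathbb E_1e^W\le2\quad\Longrightarrow\quad\mathbb P(W>\Gamma^2+2L)\le3e^{-L}.\tag{12}$$

Under $\mathbb P_1$, given $(\mu,\mathcal T_t)$, the $Y_i$ are independent signs with means $\tanh H_i$. By Hoeffding's lemma, $\langle x,Y-\tanh H\rangle$ is then sub-Gaussian with variance proxy $1$. So $W=\langle x,Y-\tanh H\rangle^2/4$ satisfies $\mathbb E_1e^W\le\sqrt2$, and (12) gives (10).

The marginal of $(\mu,\mathcal T_t)$ under $\mathbb P_1$ has density
$$\bar\Lambda=e^{-N\|\beta\|^2/2}\prod_i\cosh H_i$$
with respect to its marginal under $\mathbb P_0$. Under $\mathbb P_0$, the vector $\mu$ is uniform and independent of $w$. Hence $W=d\langle\mu,w\rangle^2/4-\log\bar\Lambda$ satisfies
$$\mathbb E_1e^W=\mathbb E_0e^{d\langle\mu,w\rangle^2/4}\le\sqrt2.$$
Finally, $H=\|\beta\|^2Y+G\beta$ and $\log\cosh u\le u^2/2$. On the event (8),
$$2\log\bar\Lambda\le\|H\|^2-N\|\beta\|^2\le N\|\beta\|^4+C\|\beta\|^2z\sqrt N\le C\big(1+N\|\beta\|^4z^2\big).$$
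Together with (12), this gives (11). ∎

## B. Proof of Theorem 2

Write $\mu'=P_V\mu$, $\ \mu''=\mu-\mu'$ and $\hat y=\hat y_t$. We work on the events (6) and (8), and on the further events named below. Their complements have total probability at most $Ce^{-L}$.

**Proof of (3).** Since $sX\mu'=\sum_k\beta_kXv_k$, equation (7) gives
$$H-sX\mu'=\sum_{k=1}^t\beta_k\big(\beta_kP_{U_k}Y+P_{U_k}g_k-r_ku_k\big).$$
The three sums have norms at most $s^2\|P_UY\|\le s\Gamma$, $\ sB\sqrt d$ and $sB\max_kr_k$, respectively. Using $B\le1$ and (9), we get
$$\|H-sX\mu'\|\le C(\Gamma+z).$$
Combine this with (10) for $x=\hat y$. Since $\|\hat y\|\le\sqrt N$ and $\tanh$ is $1$-Lipschitz,
$$\frac1N\big|\langle\hat y,Y\rangle-\langle\hat y,\tanh(sX\mu')\rangle\big|\le\frac{C(\Gamma+z)}{\sqrt N}.\tag{13}$$

Now regard $\mu$, $V$ and $\theta_t\in V$ as fixed, and draw a new example. Its label satisfies $\mathbb E[Y^\circ\mid P_Vx^\circ]=\tanh(s\langle\mu',x^\circ\rangle)$. Therefore
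$$\mathbb E\big[\psi(\langle\theta_t,x^\circ\rangle)\tanh(s\langle\mu',x^\circ\rangle)\big]=\mathbb E\big[Y^\circ\psi(\langle\theta_t,x^\circ\rangle)\big]=A(s\rho_t).$$
Apply Lemma 6 with $\phi=\tanh$ and each radius $R=s2^{-j}$, $\ 0\le j\le\lceil\log_2d\rceil$. The lemma is uniform, so it applies to the data-dependent pair $(\theta_t,s\mu')$. With (9), it gives
$$\Big|\frac1N\langle\hat y,\tanh(sX\mu')\rangle-A(s\rho_t)\Big|\le C\Big(B+\frac1d\Big)\sqrt{\frac dN}\le\frac{C(\Gamma+z)}{\sqrt N}.\tag{14}$$
Finally, $|\langle\hat y,P_UY\rangle|\le\sqrt{Nn_t}$ and $\Gamma\le C\sqrt{n_t}$. With (13) and (14), this proves (3).

**Proof of (4), component along $\mu''$.** Since $X^\top U\subset V$, we have $P_UX\mu''=0$. Hence
$$N\langle\mu'',F(\theta_t)\rangle=s\|\mu''\|^2\langle P_U^\perp Y,\hat y\rangle+\langle P_U^\perp\hat y,Z\mu''\rangle.$$
By Lemma 7(iv), the last term is conditionally centred Gaussian with variance at most $N$. It is at most $\sqrt{2NL}$ in absolute value, except with probability $2e^{-L}$. By (2), $\langle\mu'',\bar F(\theta_t)\rangle=s\|\mu''\|^2A(s\rho_t)$. So (3) gives
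$$|\langle\mu'',F(\theta_t)-\bar F(\theta_t)\rangle|\le C\sqrt{\frac{s^2(n_t+t)+L}{N}}.$$

**Proof of (4), component along $\mu'$.** If $\Gamma^2\ge t+1$, then (6) and (9) give
$$|\langle\mu',F(\theta_t)-\bar F(\theta_t)\rangle|\le CB\sqrt{d/N}\le C(\Gamma+\sqrt L)/\sqrt N.$$

If $\Gamma^2<t+1$, then (9) gives $B^2\le Cd^{-3/4}$, and so $B^4z^2\le Cd^{-5/4}$. Write $P_V(F(\theta_t)-\bar F(\theta_t))=w-b$, where
$$w=\frac1N\sum_{k\le t}\langle Xv_k,\hat y\rangle v_k-A'(0)\theta_t,\qquad b=sA(s\rho_t)\mu'+\big(A'(s\rho_t)-A'(0)\big)\theta_t.$$
Since $|\rho_t|\le B$ and $A(0)=A''(0)=0$, we have $\|b\|\le Cs^2B^2$. By (6), $\|w\|\le C\sqrt{d/N}+\|b\|$. By Lemma 7(iii), $w$ is a function of $\mathcal T_t$, so (11) applies. With the convention $0/0=0$,
$$|\langle\mu',F(\theta_t)-\bar F(\theta_t)\rangle|\le C\sqrt{\frac dN}\,\frac{|\langle\mu,w\rangle|}{\|w\|}+2\|b\|\le\frac{C(\Gamma+\sqrt L)}{\sqrt N}+Cs^2d^{-5/8}.$$
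Adding the two components and using $\Gamma^2=s^2n_t$ proves (4). ∎

## C. Proof of Theorem 3

Put $\delta=K^{-1/2}$ and $p=m/N$. Condition (5) gives
$$d/m\le\delta^2s^2,\qquad p\le\delta^2s^2,\qquad\sqrt{d/N}\le\delta^2s^2.\tag{15}$$
Constants $C_\varepsilon$ may also depend on $\varepsilon$, but not on $\delta$. We choose $\delta$ small and then $d_0$ large. Let $\varsigma=\operatorname{sgn}(\rho_0)$ and $a_t=\varsigma\rho_t$.

**Step 1: The population map.** For a unit $\theta$ with $\rho=\langle\theta,\mu\rangle$, define
$$D(\rho)=\|\eta\theta+\bar F(\theta)\|,\qquad\Psi(\rho)=\langle\mu,\eta\theta+\bar F(\theta)\rangle/D(\rho).$$
By (2), these depend only on $\rho$, with $D$ even and $\Psi$ odd. We have
$$\langle\theta,\bar F(\theta)\rangle=\mathbb E[(s\rho+g)\psi(s\rho+g)]\ge c.\tag{16}$$
Hence $c\le D\le C$ and $|\Psi(\rho)|\le C|\rho|$. For $0<\rho<1$, formula (2) gives
$$\frac{\Psi(\rho)}{\sqrt{1-\Psi(\rho)^2}}=\frac{\rho}{\sqrt{1-\rho^2}}\Big(1+\frac{sA(s\rho)}{\rho\,(\eta+A'(s\rho))}\Big)\ge\frac{q\rho}{\sqrt{1-\rho^2}},\qquad q=1+cs^2.$$
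Thus $\Psi(\rho)\ge q\rho/\sqrt{1+(q^2-1)\rho^2}$, which implies $\Psi(\rho)-\rho\ge cs^2\rho(1-\rho^2)$. So there is a constant $\kappa>0$, with $\kappa s^2\le1/4$, such that
$$\Psi(\rho)\ge(1+2\kappa s^2)\rho\ \text{ on }[0,\tfrac12],\qquad1-\Psi(\rho)\le(1-2\kappa s^2)(1-\rho)\ \text{ on }[\tfrac12,1].\tag{17}$$
Put $\lambda=1+\kappa s^2$. We will use the bound $\sum_{t\ge0}\lambda^{-t}(1+s^2t)\le C/s^2$.

**Step 2: Estimates for one round.** Let $\mathcal G_t$ be generated by $\mu,Y,X,\zeta_0,\xi_1,\dots,\xi_t$. Both $\theta_t$ and $U_t$ are $\mathcal G_t$-measurable, and the event (6) belongs to $\mathcal G_0$. Define
$$\nu_{t+1}=\frac{X^\top(y_{t+1}-p\hat y_t)}m,\qquad M_{t+1}=\frac{\varsigma\langle\mu,\nu_{t+1}\rangle}{D(\rho_t)},\qquad\chi_{t+1}=\frac{\langle P_{U_t}^\perp Y,\,y_{t+1}-p\hat y_t\rangle}{\sqrt m},$$
and set $M_{t+1}=0$ if (6) fails. The update is $\theta_{t+1}\propto\eta\theta_t+F(\theta_t)+\nu_{t+1}$.

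Given $\mathcal G_t$, the entries of $y_{t+1}-p\hat y_t$ are independent and centred, with variance at most $p$. On (6), it follows that $\langle v,\nu_{t+1}\rangle$ has conditional variance at most $C\|v\|^2/m$ for every $\mathcal G_t$-measurable $v$. In particular, the $M_t$ are martingale differences with $\mathbb EM_t^2\le C/m$. Also $\mathbb E\chi_t^2\le1$.

We claim that, with probability tending to one as $d\to\infty$, for all $t<\tau$,
$$\begin{gathered}|\langle\mu,\nu_{t+1}\rangle|\le\delta s^2,\qquad|\langle\eta\theta_t+F(\theta_t),\nu_{t+1}\rangle|\le\delta s^2,\\ \|\nu_{t+1}\|^2\le Cd/m,\qquad\|P_{U_t}^\perp y_{t+1}\|^2\ge cm.\end{gathered}\tag{18}$$
On (6), the failure probabilities for a single $t$ are bounded as follows.

- By Chebyshev's inequality, the first two bounds fail with probability at most $C/(m\delta^2s^4)\le C\sigma^2/d$.
- The subset size differs from $m$ by at most $\sqrt{md}$, except with probability $1/d$. Given the mask, the subset is an independent sample from the mixture. Lemma 6 applied to it gives $\|X^\top y_{t+1}/m-\bar F(\theta_t)\|\le C\sqrt{d/m}$, except with probability $e^{-d}$. With (6), this gives the third bound.
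- By (6) and (16), $c\le\langle\theta_t,F(\theta_t)\rangle\le\|X\|\|\hat y_t\|/N$, so $\|\hat y_t\|^2\ge cN$. By Chebyshev's inequality, $\|y_{t+1}\|^2\ge cm$ except with probability $C/m$. Furthermore,
$$\|P_{U_t}y_{t+1}\|\le\sqrt{pm}+\|P_{U_t}(y_{t+1}-p\hat y_t)\|,$$
and the last norm has conditional second moment at most $t$. Since $p$ is small, the fourth bound fails with probability at most $C(t+1)/m$.

The claim follows by a union bound, because $\tau\le d^{1/4}$, $\ \sigma^2\le d^{1/5}$ and $m\ge d$.

Let $L_t$ be the least integer $L\in[1,d^{1/4}]$ for which (3) and (4) hold at time $t$, with $L_t=1$ if there is none. By Theorem 2, $\mathbb EL_t\le C$, and with probability tending to one such an integer exists for every $t<\tau$. We now assume this, together with (6) and (18).

**Step 3: Two recursions.** By (6), (15) and (18),
$$\|\eta\theta_t+F(\theta_t)+\nu_{t+1}\|=D(\rho_t)\big(1+O(\delta s^2)\big).$$
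With $e_t=\langle\mu,F(\theta_t)-\bar F(\theta_t)\rangle$, this yields
$$|a_{t+1}-\Psi(a_t)-M_{t+1}|\le C|e_t|+C\delta s^2\big(|a_t|+|M_{t+1}|\big).\tag{19}$$
Inserting (4), we obtain
$$a_{t+1}\ge\Psi(a_t)-C\delta s^2|a_t|-Cs\sqrt{n_t/N}+M_{t+1}-\omega_t,\tag{20}$$
where
$$\omega_t=C\Big(\sqrt{(s^2t+L_t)/N}+s^2d^{-5/8}+s^2|M_{t+1}|\Big).$$

For the effective number of labels, (18), (3) and $|A(x)|\le C|x|$ give
$$n_{t+1}-n_t=\frac{\langle P_{U_t}^\perp Y,y_{t+1}\rangle^2}{\|P_{U_t}^\perp y_{t+1}\|^2}\le C\big(ms^2a_t^2+p(n_t+t+L_t)+\chi_{t+1}^2\big).$$
By (15), $Cp\le\kappa s^2$ for small $\delta$. Therefore
$$n_{t+1}\le\lambda n_t+Cms^2a_t^2+C\big(s^2t+L_t+\chi_{t+1}^2\big).\tag{21}$$

**Step 4: Initialization and accumulated noise.** The variable $\langle f_0,\mu\rangle$ is $\mathcal N(s\sqrt n,1)$. With probability at least $1-\varepsilon/2$, we have
$$|\langle f_0,\mu\rangle|\ge\varepsilon/4,\qquad|\langle\zeta_0,\mu\rangle|\le C_\varepsilon,\qquad\|\zeta_0\|\le2\sqrt d.$$
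If $a_0\le1/2$, the last bound gives $|\langle f_0,\mu\rangle|\le3\sqrt d\,a_0$. Hence
$$a_0\ge\frac{\varepsilon}{10\sqrt d},\qquad\text{and}\qquad s^2n\le C_\varepsilon d\,a_0^2\ \text{ if }a_0\le\tfrac12.\tag{22}$$

By Doob's inequality and (15),
$$\mathbb E\max_{t\le\tau}\Big|\sum_{j=1}^t\lambda^{-j}M_j\Big|\le\frac C{s\sqrt m}\le\frac{C\delta}{\sqrt d},$$
$$\mathbb E\sum_{t<\tau}\lambda^{-t}\omega_t\le C\Big(\frac1{s^2\sqrt N}+d^{-5/8}+\frac1{\sqrt m}\Big)\le\frac{C(\delta+d^{-1/8})}{\sqrt d}.$$
Similarly, $\mathbb E\sum_{t<\tau}\lambda^{-t}(s^2t+L_t+\chi_{t+1}^2)\le C/s^2$. For small $\delta$ and large $d$, Markov's inequality shows that, with probability at least $1-\varepsilon/4$,
$$\max_{t\le\tau}\Big|\sum_{j=1}^t\lambda^{-j}(M_j-\omega_{j-1})\Big|\le\frac{\varepsilon}{20\sqrt d},\qquad\sum_{t<\tau}\lambda^{-t}\big(s^2t+L_t+\chi_{t+1}^2\big)\le\frac{C_\varepsilon}{s^2}.\tag{23}$$
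All the events assumed so far hold together with probability at least $1-\varepsilon$. The rest of the argument is deterministic.

**Step 5: Growth up to correlation $1/2$.** Define
$$\tilde a_t=a_t-\sum_{j=1}^t\lambda^{t-j}(M_j-\omega_{j-1}).$$
By (22) and (23), $|a_t-\tilde a_t|\le\lambda^ta_0/2$. We prove by induction that
$$\tilde a_{t+1}\ge\lambda\tilde a_t\qquad\text{whenever }t<\tau\text{ and }a_0,\dots,a_t\le\tfrac12.$$

Suppose this holds at all earlier times. For $j\le t$ we then have $\tilde a_j\ge\lambda^ja_0$, and so $\tilde a_j/2\le a_j\le3\tilde a_j/2$. Consequently,
$$a_t\ge\lambda^ta_0/2,\qquad0<a_j\le3\lambda^{j-t}a_t\quad(j\le t).\tag{24}$$
Iterating (21), and using (22)–(24) and $d/s^2\le m$, gives
$$\begin{aligned}n_t&\le\lambda^t\Big(n+\frac{C_\varepsilon}{s^2}\Big)+Cms^2\sum_{j<t}\lambda^{t-j}a_j^2\\&\le C_\varepsilon\frac d{s^2}\lambda^ta_0^2+Cms^2a_t^2\sum_{j<t}\lambda^{j-t}\ \le\ C_\varepsilon ma_t^2.\end{aligned}$$
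Thus $s\sqrt{n_t/N}\le C_\varepsilon s\sqrt p\,a_t\le C_\varepsilon\delta s^2a_t$. Choose $\delta$ so small that the two error terms in (20) proportional to $\delta s^2a_t$ total at most $\kappa s^2a_t$. Then (17) and (20) give
$$a_{t+1}\ge\lambda a_t+M_{t+1}-\omega_t.$$
This is the inequality $\tilde a_{t+1}\ge\lambda\tilde a_t$, so the induction is complete.

By (22) and the first inequality in (24), $a_t$ exceeds $1/2$ at some time $t\le C_\varepsilon\sigma^2\log d$. This time is at most $\tau/2$ if $K$ is large.

**Step 6: Convergence.** Suppose $a_t\ge1/2$. By (6), (15) and (18), $|e_t|+|M_{t+1}|\le C\delta s^2$. So (17) and (19) give
$$1-a_{t+1}\le(1-2\kappa s^2)(1-a_t)+C\delta s^2.$$
Take $\delta$ with $C\delta\le\kappa\varepsilon$. Then $a_t$ stays at least $1/2$ up to time $\tau$, and $1-a_t\le\varepsilon$ once $C\sigma^2\log(1/\varepsilon)$ further rounds have passed. For large $K$, this gives $a_\tau\ge1-\varepsilon$.

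The last assertion of the theorem follows from $\mathbb P(\rho_0>0)=\Phi(s\sqrt n)$. ∎

## D. Proofs of Corollary 4 and Proposition 5

**Proof of Corollary 4.** Work on the event of Appendix C, intersected with $\{\rho_0>0\}$. For unit vectors, $\|\theta-\mu\|^2=2(1-\langle\theta,\mu\rangle)$. If $\|\theta_t-\mu\|\le1$, then by (17) the normalized population update is within $(1-\kappa s^2)\|\theta_t-\mu\|$ of $\mu$. By (6) and $D\ge c$, it follows that for $t\ge\tau$,
$$\|\theta_{t+1}-\mu\|\le(1-\kappa s^2)\|\theta_t-\mu\|+C\sqrt{d/N}.$$
By (15), this preserves the condition $\|\theta_t-\mu\|\le1$, which holds at $t=\tau$. Iterating gives the first claim. The excess risk is
$$\Phi(-s\rho_t)-\Phi(-s)\le s(1-\rho_t)=\tfrac s2\|\theta_t-\mu\|^2\le C\sigma^3d/N.\qquad∎$$

**Proof of Proposition 5.** (a) The pool has the same law under $\mu$ and $-\mu$. For testing between them, $\langle f_0,\mu\rangle\sim\mathcal N(\pm s\sqrt n,1)$ is a sufficient statistic. The two probabilities of a correct decision therefore sum to at most $2\Phi(s\sqrt n)$.

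(b) Let $\mu,\tilde\mu$ be unit vectors with inner product $\rho$. For one labelled example, the KL-divergence is $s^2\|\mu-\tilde\mu\|^2/2$. For one unlabelled example it is $J(1)-J(\rho)$, where $J(\rho)=\mathbb E\log\cosh(s^2\rho+sg)$. Since $\mathbb E\tanh(sg)=0$, we have $|J'|\le s^4$ on $[-1,1]$. The total divergence is thus at most $(ns^2+Ns^4)\|\mu-\tilde\mu\|^2/2$.

Choose $e^{cd}$ unit vectors $w_j$ orthogonal to a fixed unit vector $e$, at mutual distances at least $1/2$. For $r\le1$, the unit vectors $\mu_j=\sqrt{1-r^2}\,e+rw_j$ have mutual distances in $[r/2,2r]$. Take $r$ to be a small constant multiple of $\min\{1,\sqrt{d/(ns^2+Ns^4)}\}$. By Fano's inequality, for some $j$ the error is at least $r/4$ with probability at least $1/2$. ∎
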